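# On the Cell-Probe Complexity of Distributed Knowledge under Unions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal R_1,\mathcal R_2,\mathcal R_3$ be equivalences on $n$ states, representing the $S5$ knowledge of three agents. The third agent has the distributed knowledge of the other two iff $\mathcal R_3=\mathcal R_1\cap\mathcal R_2$. Quintero, Pinzón, Ramírez and Valencia decide one such equality in time $O(n\alpha_n)$ using disjoint-set structures. We ask whether this bound survives when unions and tests arrive online. We work in the randomized cell-probe model with words of $\Theta(\log n)$ bits. (1) We show that it does not: $O(n)$ unions and tests require $\Omega(n\sqrt{\log n/\log\log n})$ expected probes. (2) We prove the same lower bound for overlapping sets under insertions, merges and membership queries, and for online congruence closure. (3) For the problem on sets we give a matching upper bound, using a free random tape. Its amortized cell-probe complexity is therefore $\Theta(\sqrt{\log n/\log\log n})$.

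## 1. Introduction

Partitions are a standard representation of information. In *economics* and *epistemic logic*, a block collects the states that an agent cannot tell apart [Aum76, FHMV95]. In *graph algorithms* the blocks are connected components, and in *automated reasoning* they are classes of equal terms. A disjoint-set structure maintains one partition under $O(n)$ unions and finds in time $O(n\alpha_n)$, where $\alpha_n$ is the inverse Ackermann function [Tar75]. This is optimal [FS89].

### 1.1. Maintaining Distributed Knowledge

Two agents who pool their information obtain the intersection of their partitions. Quintero, Pinzón, Ramírez and Valencia [QPRV22, Section 6.3] intersect two disjoint-set structures, and compare the result with a third, in time $O(n\alpha_n)$. They suggest applications to graphs, where such structures are in common use.

For a single test little can be gained, since radix sorting gives time $O(n)$. However, the purpose of a disjoint-set structure is to follow a partition as it changes, for example while edges are added to a graph. The natural improvement is thus to support the test *throughout* a sequence of unions, within the same total time. We prove that this is impossible.

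### 1.2. Merging Sets That Overlap

Regard the blocks of one partition as *keys*, and each block of the other as the *set* of keys that it meets. A union in the second partition merges two sets, and a key may belong to many sets. This is the problem of mergeable hash tables. Its usual solution moves the smaller table into the larger one, at amortized cost $O(\log n)$. We determine its cell-probe complexity up to a constant factor.

### 1.3. Main Results and Organization

Write $\lambda_n=\sqrt{\log n/\log\log n}$. In the cell-probe model with words of $\Theta(\log n)$ bits, we prove the following.

1. Testing distributed knowledge under online unions requires $\Omega(n\lambda_n)$ probes for $O(n)$ operations on $n$ states (Theorem 3.6).
2. The same bound holds for $n$ operations on mergeable sets (Theorem 3.5) and for online congruence closure (Corollary 3.7).
3. With a free random tape, $O(n\lambda_n)$ expected probes suffice for mergeable sets (Theorem 5.1).

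The lower bounds are unconditional. They concern expected total cost, and they allow every answer to be wrong with probability $1/3$. For the knowledge problem a gap remains between (1) and the upper bound $O(n\log n)$.

Section 3 states the problems and reduces (1) and (2) to one theorem, which is proved in Section 4. Section 5 proves (3). Earlier work is discussed in Section 6.

## 2. Notation, Definitions and Elementary Facts

**Knowledge.** An equivalence $\mathcal R_i$ on a finite set of states defines the knowledge operator $K_i(E)=\{\omega\mid\mathcal R_i(\omega)\subseteq E\}$. The distributed knowledge $D_{\{1,2\}}$ is the operator of $\mathcal R_1\cap\mathcal R_2$. An operator determines its relation, so $K_3=D_{\{1,2\}}$ iff $\mathcal R_3=\mathcal R_1\cap\mathcal R_2$ [QPRV22].

**Cell probes.** Memory consists of cells of $w=\Theta(\log n)$ bits, with addresses of $O(w)$ bits. An operation sees its arguments, its index in the sequence, and a read-only random tape shared by all operations. It pays one unit for each *probe*, that is, for each read or write of a cell. Operations are processed online. A structure has *error* $\delta$ if, on every fixed sequence, each answer is wrong with probability at most $\delta$. Lower bounds in this model also apply to the word RAM.

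**Information.** We write $\mathrm H$ for entropy and $\mathrm I$ for mutual information.

**Proposition 2.1** (see [CT06]).

- **P.1.** Let $X=(X_1,\dots,X_m)$ have independent coordinates. Let $J$ be a random set of indices, independent of $(X,Y)$, containing each index with probability at most $p$. Then $\mathrm I(X_J;Y\mid J)\le p\,\mathrm I(X;Y)$.
- **P.2.** If $X'$ is a copy of $X$ independent of $Y$, then $(X,Y)$ and $(X',Y)$ are within total variation distance $\sqrt{\mathrm I(X;Y)}$.
- **P.3.** A random list of words of expected length $\ell$ has entropy $O(w(1+\ell))$.

Here P.2 follows from Pinsker's inequality. For P.1, the chain rule and independence give $\mathrm I(X_J;Y)\le\sum_{i\in J}\mathrm I(X_i;Y\mid X_{<i})$ for each fixed $J$, and we average over $J$.

## 3. Distributed Knowledge under Unions

We begin with the online version of the decision problem of [QPRV22].

**Problem 3.1** (Online distributed knowledge). Three equivalences on $n$ states are initially the identity. $\mathsf{Union}(i,\omega,\omega')$ unites the blocks of $\omega$ and $\omega'$ in $\mathcal R_i$. $\mathsf{Test}$ reports whether $\mathcal R_3=\mathcal R_1\cap\mathcal R_2$.

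**Proposition 3.2** (Folklore). *Any $O(n)$ operations of Problem 3.1 can be performed in expected time $O(n\log n)$.*

*Proof.* Label each state with its three blocks, and relabel the smaller block at each union. Hash tables maintain the number of distinct triples of labels, and of distinct pairs formed by the first two labels. The equality holds iff both numbers equal the number of blocks of $\mathcal R_3$. ∎

**Problem 3.3** (Mergeable sets). Maintain named sets, initially empty, whose names and keys lie in $\{1,\dots,n\}$. $\mathsf{Insert}(S,x)$ adds $x$ to $S$. $\mathsf{Merge}(S,S')$ replaces $S$ by $S\cup S'$ and destroys $S'$. The query $\mathsf{Member}(S,x)$ reports whether $x\in S$.

Our reduction needs a relaxed notion of solution. Say that $x$ has *appeared in* $S$ if it was the argument of an earlier insertion or query on $S$, or on a set since merged, directly or not, into $S$.

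**Definition 3.4** (Weak structures). A *weak structure* for Problem 3.3 is a cell-probe structure with two relaxations.

1. A query must answer yes if $x\in S$, and no if $x$ has not appeared in $S$. Otherwise both answers are correct.
2. During an update, and after giving the answer to a query, the structure knows all operations so far and pays only for its writes.

**Theorem 3.5.** *Every weak structure with error at most $1/3$ has expected cost $\Omega(n\lambda_n)$ on some sequence of at most $n$ operations.*

We first derive its consequences.

**Theorem 3.6.** *Every cell-probe structure for Problem 3.1 with error at most $1/3$ makes $\Omega(n\lambda_n)$ expected probes on some sequence of $O(n)$ operations.*

*Proof.* We build a weak structure from it. Take a state $p_x$ for each key, a state $q_S$ for each name, and a state $e_i$ for each operation index. An insertion or query with index $i$ and arguments $(S,x)$ performs
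$$\mathsf{Union}(1,e_i,p_x),\qquad \mathsf{Union}(2,e_i,q_S).$$
A query then calls $\mathsf{Test}$ and answers yes iff the equality fails. A merge performs $\mathsf{Union}(2,q_S,q_{S'})$.

At the end of each operation we restore $\mathcal R_3=\mathcal R_1\cap\mathcal R_2$ by unions in $\mathcal R_3$. This is possible because the intersection only grows. By Definition 3.4(2), finding these unions is free. They depend only on the operation sequence, and there are $O(n)$ of them, since each reduces the number of blocks of $\mathcal R_3$.

The states $p_x$ and $q_S$ are always singletons of $\mathcal R_1\cap\mathcal R_2$. Hence the two unions of a query change the intersection iff some earlier $e_{i'}$ shares both blocks with $e_i$. This happens iff $x$ has appeared in $S$.

We have used $O(n)$ states and operations, and the cost of the weak structure is at most the number of probes. Theorem 3.5 gives the result after rescaling $n$. ∎

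In *online congruence closure* one asserts equations $a=b$ and $f(a,b)=c$, where $a,b,c$ are constants. A query asks whether an equation between two constants follows.

**Corollary 3.7.** *Every cell-probe structure for online congruence closure with error at most $1/3$ makes $\Omega(n\lambda_n)$ expected probes on some sequence of $O(n)$ operations.*

*Proof.* Use the states above as constants, together with a constant $\top$. An insertion asserts $f(q_S,p_x)=\top$, and a merge asserts $q_S=q_{S'}$. A query asserts $f(q_S,p_x)=e_i$ and asks whether $e_i=\top$. This follows exactly when $x\in S$. ∎

## 4. A Lower Bound for Mergeable Sets

This section proves Theorem 3.5. Each inserted key will pass through $r=\Theta(\lambda_n)$ rounds of merges. In each round, either the queries cost $\Omega(r)$ on average, or $\Omega(1)$ cells are written per key.

The obstacle is that the sets being merged are already in memory, encoded in an arbitrary way. We therefore draw them from $r$ pools of very different ages. For most pools, a fast negative query can be simulated with almost no information about that pool. The simulation then answers no for most members too, so their true queries must meet rewritten cells. We show that most members need a newly written cell of their own.

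### 4.1. The Hard Sequence

Let $n$ be large and put
$$L=w^3,\qquad \varphi=w^{-4},\qquad D=2w^5,\qquad z=w^{-11},\qquad \beta=w^{22},$$
$$r=\big\lfloor c_0\sqrt{\log n/\log w}\big\rfloor,\qquad k=D^{r+1},\qquad \Lambda=(\beta^{2r}kr)^r .$$
Since $\log\Lambda=O(r^2\log w)$, a small constant $c_0>0$ ensures $\Lambda\le n^{1/10}$ and $r^2\le w$. Keys come from $U=\{1,\dots,\lceil n^{1/5}\rceil\}$. Let
$$m_0=\lfloor n/(4\Lambda)\rfloor,\qquad m_\rho=m_0\beta^{2r\rho},\qquad s_\rho=(kr)^\rho .$$

The procedure $\mathsf{Build}_\rho$ outputs $m_\rho$ sets of $s_\rho$ keys each, counted with multiplicity. $\mathsf{Build}_0$ inserts one independent uniform key into each of $m_0$ new sets. For $\rho\ge1$, $\mathsf{Build}_\rho$ uses *pools* $1,\dots,r$ as follows.

- A *group* takes a new empty set $S$ and performs $k$ *steps*. A step draws one set from each pool, uniformly and without replacement, and merges these $r$ sets into $S$. It then makes $s_{\rho-1}$ queries on $S$ with independent uniform keys.
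- An *$a$-period* first fills pool $a$ with the output of $k\beta^{2a}$ calls of $\mathsf{Build}_{\rho-1}$. If $a=1$, it then executes $m_{\rho-1}\beta^2$ groups. If $a>1$, it then executes $\beta^2$ many $(a-1)$-periods.
- $\mathsf{Build}_\rho$ executes one $r$-period and outputs the sets of its groups.

An $a$-period thus contains $m_{\rho-1}\beta^{2a}$ groups, which exhaust pool $a$. New names are taken in a fixed order.

The hard sequence is one call of $\mathsf{Build}_r$. It inserts $n_*=m_0\Lambda=\Theta(n)$ keys. *Round $\rho$* consists of the groups of all calls of $\mathsf{Build}_\rho$. Each round merges every inserted occurrence of a key once and makes $n_*/r$ queries. There are at most $4n_*\le n$ operations, and at most $2\Lambda=o(|U|)$ keys appear in any set.

Fix a small absolute constant $\delta>0$. Taking the majority of a constant number of copies reduces the error to $\delta$. It then suffices to derive a contradiction from the assumption that the expected cost is at most $\delta n_*r$. Below, the constants in $O(\delta)$ are absolute, and $o(1)$ refers to $n\to\infty$ with $\delta$ fixed.

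### 4.2. Choosing a Block

Fix a round $\rho$ of expected cost at most $\delta n_*$, and write $s=s_{\rho-1}$. From now on, groups, pools and periods are those of this round.

For $1\le j\le r+1$, split each group into *blocks of level $j$*, each consisting of $D^j$ consecutive steps. The blocks of a group form a $D$-ary tree. A *time* is a moment just before a query. For a time $\tau$ and any $y\in U$, let $P_\tau(y)$ be the set of cells touched by the first $r$ probes of $\mathsf{Member}(S,y)$, were it issued at $\tau$. Only probes made before the answer are included.

Choose uniformly a level $j\le r$, a block $\mathcal B$ of that level, and a pool $a\le r$. Probabilities and expectations include these choices. We use the following notation.

- $N=rsD^j$ is the number of keys merged in $\mathcal B$.
- $n_a=ksm_{\rho-1}\beta^{2a}$ is the number of keys in pool $a$ when it is full.
- $W$ is the set of cells written during $\mathcal B$.
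- $W_a$ is the set of cells written between the start of the current $a$-period and the start of $\mathcal B$.

There are $n_*/N$ blocks of level $j$, and they partition the round. There are $n_*/(rn_a)$ many $a$-periods, and they are disjoint intervals of the whole sequence. Hence
$$\mathbb E\big[|W|/N\big]\le\delta,\qquad \mathbb E\big[|W_a|/n_a\big]\le r^2\le w. \tag{4.1}$$

The *history* consists of the random tape and all random choices of the sequence before $\mathcal B$. The *future* consists of the draws and query keys in $\mathcal B$, together with independent uniform times $\tau_1,\dots,\tau_L$ in the second half of $\mathcal B$. Define
$$\mu_\tau(c)=\Pr_{y\in U}[c\in P_\tau(y)],\qquad \bar\mu(c)=\mathbb E[\mu_{\tau_1}(c)\mid \mathcal B,\text{history}].$$
Each of these weights sums to at most $r$ over all cells.

**Definition 4.1** (Cores). A block is *dense for* $(y,c)$ if $c\in P_\tau(y)$ for at least a fraction $\varphi$ of its times. The *core* $C(y)$ is the set of cells $c$ such that some earlier sibling of $\mathcal B$ is dense for $(y,c)$. Put $\kappa(c)=\Pr_{y\in U}[c\in C(y)]$.

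The history determines the cores, and $|C(y)|\le Dr/\varphi\le w^{10}$.

**Lemma 4.2.** *Fix $\ell\le L$, write $\tau=\tau_\ell$, and let $y$ be an independent uniform key. With probability $1-O(\delta)$:*

1. *the query on $y$ at $\tau$ answers no within $r$ probes;*
2. *no $c\in P_\tau(y)$ satisfies $1/(\beta N)\le\mu_\tau(c)<\beta/N$;*
3. *no $c\in P_\tau(y)$ satisfies $1/(\beta n_a)\le\bar\mu(c)<\beta/n_a$;*
4. *if $c\in P_\tau(y)$ and $\mathcal B$ is dense for $(y,c)$, then $c\in C(y)$.*

*Proof.* At a uniform time of the round, a query on $y$ makes at most $\delta r$ expected probes. For each $j$, the distribution of $\tau$ is at most twice the uniform one. Markov's inequality and the error bound give (1), since $y$ has appeared in $S$ with probability $o(1)$.

Since $\beta^2\le D^9$, a fixed pair $(\tau,c)$ satisfies the inequalities in (2) for at most nine levels. So (2) fails with probability at most $18\delta$. Since $n_{a+1}=\beta^2n_a$, a cell satisfies those in (3) for at most one pool. So (3) fails with probability at most $2\delta$.

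For (4), fix the execution of a group and a pair $(y,c)$. Let $X$ be the set of times in the group with $c\in P_\tau(y)$. Identify each block with its set of times. We count the pairs $(\tau,j)$, with $\tau\in X$ and $j\le r$, for which the level-$j$ block of $\tau$ is the first dense child of its parent.

Every such block lies in a dense block $M$ that is maximal among those of level at most $r$. These maximal blocks are disjoint. The level of $M$ contributes at most $|X\cap M|$ pairs. At each lower level, first dense children cover at most $|M|/D\le|X\cap M|/(D\varphi)$ times of $M$. The count is therefore at most
$$|X|\big(1+r/(D\varphi)\big)\le2|X|.$$
Summing over $c$ and averaging, (4) fails with probability at most $4\delta$. ∎

### 4.3. Simulating Queries

We record the contents of the following cells:
$$F_\ell=\{c\mid\mu_{\tau_\ell}(c)\ge\beta/N\},\qquad G=\{c\mid\bar\mu(c)\ge\beta/n_a\}\cup\bigcup_{y\in U}C(y).$$
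Note that $|F_\ell|\le rN/\beta$ and $|G|\le rn_a/\beta+|U|w^{10}$. In the $\ell$-th *simulated memory*:

- a cell of $F_\ell$ has its content at time $\tau_\ell$;
- a cell of $G\setminus F_\ell$ has its content at the start of $\mathcal B$;
- every other cell has its content at the start of the current $a$-period.

Put $V=W\cup(W_a\setminus G)$. The simulated memory agrees with the true memory at $\tau_\ell$ outside $V\setminus F_\ell$.

*Run $\ell$ of $y$* is the query on $y$ at $\tau_\ell$, executed on this memory and stopped after $r$ probes. Let $\widetilde P_\ell(y)$ be the set of cells outside $F_\ell$ that it probes, and put
$$\nu_0(c)=\Pr_{y\in U}\Big[c\in\bigcup_{\ell}\widetilde P_\ell(y)\Big].$$

Now sample $Q=\lfloor n_a/N\rfloor$ further futures, independently given the history. Each has its own times, sets $F_\ell$ and simulated memories. They give weights $\nu_1,\dots,\nu_Q$ in the same way. Every $\nu_i$ sums to at most $Lr$. Finally, select each address independently with probability $2/L$, and let $V'$ be the selected part of $V$.

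**Definition 4.3.** A cell $c$ is *crowded* if $\nu_0(c)>z/N$, or $\kappa(c)>z/N$, or else $c\notin G$ and $\sum_{i=1}^Q\nu_i(c)>z/N$. Run $\ell$ of $y$ is *clean* if it answers no and $\widetilde P_\ell(y)$ contains no crowded cell.

A key $y$ is *regular* if it has at least $3L/4$ clean runs whose sets $\widetilde P_\ell(y)\setminus C(y)$ are pairwise disjoint. It is *marked* if $\widetilde P_\ell(y)$ meets $V'$ for some clean run $\ell$.

**Lemma 4.4.** *An independent uniform key $y$ is regular with probability $1-O(\delta)$ and marked with probability $o(1)$.*

*Proof.* Fix $\ell$ and write $\tau=\tau_\ell$. Consider
$$Z_1=W\cup\{c\mid\nu_0(c)>z/N\text{ or }\kappa(c)>z/N\},\qquad Z_2=W_a\cup\Big\{c\;\Big|\;\sum_{i=1}^Q\nu_i(c)>z/N\Big\}.$$
Then $|Z_1|\le|W|+2w^{21}N$ and $|Z_2|\le|W_a|+w^{15}n_a$. Each of the following events has probability $o(1)$.

- *$P_\tau(y)$ contains a cell of $Z_1$ with $\mu_\tau(c)<1/(\beta N)$.* As $Z_1$ does not depend on $y$, the probability is at most $\mathbb E[|Z_1|/(\beta N)]$, and (4.1) applies.
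- *$P_\tau(y)$ contains a cell of $Z_2$ with $\bar\mu(c)<1/(\beta n_a)$.* Given the history, $Z_2$ is independent of the true future and of $y$. The probability is thus at most $\mathbb E[|Z_2|/(\beta n_a)]$, and (4.1) applies.
- *Some $c\in P_\tau(y)$, with $\mathcal B$ not dense for $(y,c)$, also lies in $P_{\tau_{\ell'}}(y)$ for some $\ell'\ne\ell$.* The times are independent, so the probability is at most $2\varphi Lr$.

Call $\ell$ *good* if none of these events occurs and the conclusions of Lemma 4.2 hold. This has probability $1-O(\delta)$.

Suppose that $\ell$ is good. By Lemma 4.2(2) and (3), $P_\tau(y)\setminus F_\ell$ avoids $Z_1$ and $Z_2\setminus G$. It therefore contains no cell of $V$ and no crowded cell. So run $\ell$ coincides with the true query and is clean. By Lemma 4.2(4), $\widetilde P_\ell(y)\setminus C(y)$ is disjoint from every other $P_{\tau_{\ell'}}(y)$. Markov's inequality shows that at least $3L/4$ indices are good with probability $1-O(\delta)$. In that case $y$ is regular.

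The probability of being marked is at most the expected $\nu_0$-weight of the uncrowded cells of $V$. Those in $W$ contribute at most $z\,\mathbb E[|W|/N]=o(1)$. An uncrowded cell of $W_a\setminus G$ satisfies
$$\sum_{i=0}^Q\nu_i(c)\le 2z/N .$$
This condition is symmetric in the $Q+1$ futures, which are exchangeable given the history. Moreover, the history determines $W_a\setminus G$. These cells therefore contribute at most
$$\mathbb E\left[\frac{2z|W_a|}{N(Q+1)}\right]\le2z\,\mathbb E\big[|W_a|/n_a\big]=o(1).\qquad∎$$

### 4.4. From Uniform Keys to Members

A *position* is one of the $N/2$ occurrences of keys merged in the first half of $\mathcal B$. Choose uniformly one of the $N/(2r)$ positions that come from pool $a$, and let $x$ be its key. Since $a$ is uniform, the position is uniform among all $N/2$.

Call a pool *ample* if at least a fraction $\delta$ of its sets remain at the start of $\mathcal B$. This depends only on the choices of block and pool. Pool $a$ is ample with probability at least $1-\delta$.

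**Lemma 4.5.** *The key $x$ is regular with probability $1-O(\delta)$ and marked with probability $O(\delta)$.*

*Proof.* The sets of regular keys and of marked keys are determined by three random variables.

- $A$ consists of the random tape, all draws before $\mathcal B$, and all keys inserted or queried before the current $a$-period.
- $\Gamma$ consists of the cores, the set $G$ with its recorded contents, and the selected part of $W_a\setminus G$. It also includes the times, sets $F_\ell$ and recorded contents of the $Q$ further futures.
- $\Delta$ consists of the times, sets $F_\ell$ and recorded contents of the true future, together with the selected part of $W$.

The times, sets and contents of one future take $O(wL(1+rN/\beta))$ bits. This is $o(N/r)$, because $N/r\ge D$. The cores and $G$ take $o(n_a)$ bits, because $n_a\ge m_0=\Omega(n^{9/10})$. The two selected parts have expected sizes at most $2|W_a|/L$ and $2|W|/L$. Computing entropies for fixed $(\mathcal B,a)$ and then averaging, P.3 and (4.1) give
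$$\mathbb E\left[\frac{\mathrm H(\Gamma)}{n_a}+\frac{\mathrm H(\Delta)}{N/r}\right]=o(1). \tag{4.2}$$

Fix $(\mathcal B,a)$ with pool $a$ ample. Its keys were inserted during the current $a$-period. Hence, given $A$, its $m'\ge\delta n_a/s$ remaining sets are independent tuples of $s$ independent uniform keys.

Let $J$ be the set of indices drawn from this pool in the first half of $\mathcal B$, and let $X$ be their keys. Given $A$, the set $J$ is independent of the pool and $\Gamma$ jointly. By P.1,
$$\mathrm I(X;\Gamma,\Delta\mid A,J)\le\frac{D^j}{2m'}\,\mathrm H(\Gamma)+\mathrm H(\Delta).$$
The $sD^j/2=N/(2r)$ keys of $X$ are independent and uniform given $(A,J)$. Applying P.1 again, now to one random position, yields
$$\mathrm I(x;A,\Gamma,\Delta)\le\frac{\mathrm H(\Gamma)}{\delta n_a}+\frac{2\,\mathrm H(\Delta)}{N/r}.$$

By P.2, (4.2) and concavity of the square root, replacing $x$ by an independent uniform key changes the two probabilities by at most $\delta+o(1)$. The term $\delta$ accounts for pools that are not ample. Lemma 4.4 completes the proof. ∎

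### 4.5. Counting the Written Cells

Let $C^*(y)=\{c\in C(y)\mid\kappa(c)\le z/N\}$.

**Lemma 4.6.** *With probability $1-O(\delta)$, the set $C^*(x)$ meets $W$.*

*Proof.* The key $x$ belongs to $S$ at each time $\tau_\ell$. The sequence, the times and $x$ are independent of the random tape. So each true query on $x$ answers yes with probability at least $1-\delta$. With probability at least $1-4\delta$, at least $3L/4$ of them do.

Let $\mathcal E$ be the event that this happens, that $x$ is regular, and that $C^*(x)\cap W=\emptyset$. By Lemma 4.5, it suffices to show $\Pr[\mathcal E]=O(\delta)$.

On $\mathcal E$ there are at least $L/2$ clean runs that disagree with the true query and have pairwise disjoint sets $\widetilde P_\ell(x)\setminus C(x)$. Each must probe a cell on which the two memories differ. So each contains a cell $c_\ell\in\widetilde P_\ell(x)\cap V$.

Suppose that $c_\ell\in C(x)$. Then $c_\ell\in G\cap V\subseteq W$. As $c_\ell$ is not crowded, it lies in $C^*(x)\cap W$, contrary to $\mathcal E$. Thus all the $c_\ell$ lie outside $C(x)$, and they are distinct.

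Neither $\mathcal E$ nor these cells depend on the selection of addresses. Given $\mathcal E$, the key $x$ is therefore marked with probability at least $1-(1-2/L)^{L/2}\ge1/2$. Lemma 4.5 gives $\Pr[\mathcal E]=O(\delta)$. ∎

*Proof of Theorem 3.5.* It remains to see that different positions rarely share a cell of $C^*$.

Fix $\mathcal B$ and the draws before it. The remaining sets of all ample pools are independent. Each is drawn in the first half of $\mathcal B$ with probability at most $k/(\delta m_0)$. The family of all cores is determined before these draws, and has entropy $O(|U|w^{11})$. By P.1, its mutual information with the tuple of keys at positions from ample pools is
$$O\big(k|U|w^{11}/(\delta m_0)\big)=o(1).$$
By P.2 we may treat these keys as uniform, mutually independent and independent of the cores, at a loss of $o(1)$ in probability. The set $C^*$ of one of them then meets that of another with probability at most
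$$N\cdot w^{10}\cdot z/N=o(1).$$

Together with Lemma 4.6, this shows that an expected fraction $1-O(\delta)$ of the $N/2$ positions can be assigned distinct cells of $W$. Hence
$$\mathbb E\big[|W|/N\big]\ge\tfrac12-O(\delta).$$
For small $\delta$ this contradicts (4.1). The expected cost of the hard sequence is thus $\Omega(n_*r)=\Omega(n\lambda_n)$, and some fixed sequence attains this bound. ∎

## 5. An Optimal Cell-Probe Structure for Mergeable Sets

We now show that Theorem 3.5 is tight, even without the relaxations of Definition 3.4.

**Theorem 5.1.** *In the cell-probe model with a free random tape, any $n$ operations of Problem 3.3 can be performed without error in $O(n\lambda_n)$ expected probes.*

*Proof.* Let $t=\lceil\sqrt{\log n/\log w}\rceil$, $b=\lceil w^{1/7}\rceil$ and $Z_e=wb^{te}$. Then $t^2\log b=O(w)$ and $b^3=O(t)$.

Each insertion creates an *item*, and the *weight* of a set is its number of items. Its *grade* is the least $e\ge0$ for which the weight is below $Z_{e+1}$. There are $O(t)$ grades.

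*Representation.* A set of grade $e$ has a *buffer*, which is a hash table of fewer than $Z_e$ items. The other items lie in complete $b$-ary trees whose leaves are hash tables of exactly $Z_e$ items. There are fewer than $b$ trees of each height $i<t$.

The tape provides independent random functions $h_{e,i}$ from keys to $\{1,\dots,Z_eb^{i+2}\}$. The *signature* of a node of height $i$ is the bit vector of the $h_{e,i}$-values of the keys below it. A key that is not below the node matches the signature with probability at most $b^{-2}$.

A *router* for at most $b$ nodes of height $i$ stores pointers to them, and their signatures interleaved. It occupies $O(Z_eb^{i+3}/w)$ cells, and $O(1)$ probes reveal which signatures a key matches. Each internal node has a router for its children. Each set has one router per height for its roots.

For each $i<t$, a leaf also stores the set of $h_{e,i}$-values of its keys. This is a subset of size at most $Z_e$ of a range of size $Z_eb^{i+2}$, so it takes $O(Z_et\log b)$ bits. All $t$ of these lists occupy $O(Z_e)$ cells.

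*Queries.* Look up $x$ in the buffer. Then search the trees depth first, entering only matching nodes, and stop when $x$ is found.

The search consults at most $2t$ routers that belong to the set itself or to nodes containing $x$. Which routers these are does not depend on the hash functions. They list at most $2tb$ nodes not containing $x$. A node $d$ levels below one of these is entered with probability at most $b^{-2(d+1)}$. The expected cost is
$$O\Big(t+tb\sum_{d\ge0}b^d\,b^{-2(d+1)}\Big)=O(t).$$

*Updates.* To *place* an item, add it to the buffer. A full buffer becomes a leaf. Whenever $b$ trees have the same height, give them a common parent and compute its signature from the lists of their leaves.

If an update produces a set of higher grade than its arguments, place all its items into an empty representation of the new grade. Otherwise:

- an insertion places its item;
- a merge of sets of different grades places all items of the lighter set into the heavier one;
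- a merge of sets of equal grade transfers the trees of the lighter set, combining trees as above, and places only the items of its buffer.

*Cost of updates.* Apart from $O(t)$ bookkeeping per operation, we charge all costs to items. A placement costs $O(1)$ expected amortized probes, including its share of the lists of a new leaf. Insertions and increases of grade cause $O(t)$ placements per item.

An item stays in its leaf while its grade is unchanged, so it lies below $O(t^2)$ nodes over time. Creating a node and rewriting the routers concerned costs $O((t\log b+b^3)/w)$ per item below it. This totals $O(t)$ per item.

Finally, consider a merge within grade $e$ whose lighter set has weight $v$. Transferring its trees costs $O(b^3/w)$ per item of that set. Moving its buffer costs $O(\min\{1,Z_e/v\})$ per item. The weight at least doubles between two such charges to an item, and $v\ge Z_e$ when $e\ge1$. These charges total $O(b^3+t+\log w)=O(t)$ per item. ∎

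## 6. Concluding Remarks and Related Work

We have shown that the $O(n\alpha_n)$ bound of [QPRV22] cannot be extended to online unions. For Problem 3.1 and for congruence closure, the complexity between $n\lambda_n$ and $n\log n$ remains open. By Theorem 5.1, a better lower bound cannot come from mergeable sets alone. That theorem uses free computation on packed words, and we do not claim it for the word RAM.

Congruence closure in expected time $O(n\log n)$ is due to Downey, Sethi and Tarjan [DST80]; see [NO07] for an incremental version. Holm et al. [HIK+17] solve the related problem of adjacency under contractions in linear expected time for planar graphs. For the three problems of Section 3 we know of no published lower bound on total cost beyond those of inverse-Ackermann type [FS89]. The bounds of Pătraşcu and Thorup [PT11] for incremental connectivity exceed this order only for worst-case update time. The mergeable dictionaries of Iacono and Özkan [IÖ10] take $O(\log n)$ amortized time and also support splits, which our problems exclude.

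The closest lower bounds are those of Verbin and Zhang [VZ10] and of Iacono and Pătraşcu [IP12] for dictionaries in external memory. They show that spending substantially less than one probe per inserted key forces slow queries. We take from that work this dichotomy and the use of negative queries at many scales. There the keys are new when they are inserted. Here the same keys must be charged in every round, long after the structure has preprocessed them.

That obstacle resembles Pătraşcu's multiphase problem [Păt10], for which unconditional bounds appear in [CGL15, Ko26]. Those bounds treat preprocessing separately, whereas our cost is averaged over the insertions as well. Our pools of geometric ages adapt the chronogram of [FS89], and the random selection of addresses is a form of cell sampling [PTW10]. The structure of Section 5 combines the logarithmic method [BS80] with routing by short hash values, as in [IP12, CFS18].
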